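# Equispaced Sensors Are Exactly D-Optimal for Squared Exponential Gaussian Processes in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D-optimal criterion places $k$ sensors so as to maximize the information that their noisy readings carry about a Gaussian process. The problem is NP-hard for general covariance matrices and is usually treated by approximation algorithms. We solve it exactly for the squared exponential kernel on a one-dimensional periodic domain. For every number of sensors, every lengthscale and every noise level, the equispaced design is the unique maximizer up to rotation. On an interval it is optimal up to an additive $O(\sqrt{\log k})$, which determines the maximum information gain per sensor. It follows that the Golub–Klema–Stewart (GKS) algorithm returns a global optimum on a uniform periodic grid when $k$ is odd and divides the grid size. We also prove a stronger spectral statement for all integrable scale mixtures of Gaussians, including the Matérn kernels. The eigenvalues of the equispaced covariance matrix are majorized by those of every design that has no three sensors in an arc shorter than the mean spacing.

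## 1 Introduction

A field that varies in space can usually be measured at only a few locations, which must often be fixed before any data are seen. When the field is modeled as a Gaussian process (GP), a standard rule is to maximize the expected information gain, or D-optimality criterion. This means maximizing the log-determinant of a regularized kernel matrix, a nonconcave function that couples all the locations.

Chen, Ji and Saibaba [4] approach this problem by column subset selection. Their conceptual GKS algorithm applies pivoted QR to the leading $k$ eigenvectors of the covariance matrix of $n$ candidate sensors. In their one-dimensional experiment it scores higher than the greedy algorithm and than 10,000 random designs. Their guarantee, however, loses a factor of order $k(n-k)$ in each eigenvalue. It therefore leaves open how good these designs are, and what the best design is.

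For a stationary kernel in one dimension, the natural guess is equal spacing. The guess is delicate for the squared exponential kernel used in [4]. When the lengthscale is long, designs with clustered sensors can come exponentially close to the equispaced one, so a proof can give away very little. We prove that the guess is correct for all parameter values.

### 1.1 Contributions and Outline of Paper

- **Exact D-optimality (Section 3.1):** On a circle, equispaced sensors uniquely maximize the information gain of the squared exponential kernel. There is no restriction on the competing design, the number of sensors, the lengthscale or the noise.
- **Optimality of the whole spectrum (Section 3.2):** For every integrable scale mixture of Gaussians, equal spacing maximizes all concave spectral criteria at once, among designs with no three sensors in an arc shorter than the mean spacing.
- **GKS and greedy selection (Section 3.3):** On a uniform periodic grid whose size is a multiple of an odd $k$, GKS is exactly optimal. If the grid size is also even and $k\ge3$, the greedy algorithm is strictly suboptimal.
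- **Intervals (Section 3.4):** We determine the maximum information gain per sensor for the nonperiodic kernel.

Section 2 fixes notation and Section 4 contains the proofs. Three quantitative lemmas are proved in Appendix A.

### 1.2 Related work

Maximum entropy sampling was introduced by Shewry and Wynn [15] and shown to be NP-hard in [9]. For general covariances, the greedy algorithm attains a fraction $1-1/e$ of the optimal information gain [12], and convex relaxation loses at most an additive $k$ in the log-determinant [13].

Much less is known about the optimizers; see the review [14]. Equal spacing maximizes entropy for the noiseless Ornstein–Uhlenbeck process [1], where the Markov property factors the determinant over the gaps. Maximin designs are D-optimal in the limit of vanishing correlation [8]. Lattices are compared with one another in [10]. We know of no earlier exact solution for the squared exponential kernel at general lengthscale and noise.

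For sums of pair interactions, equal spacing was studied by Ventevogel and Nijboer [16], and its universal optimality was proved by Cohn and Kumar [6]. A related polarization problem is treated in [7]. The theorem of [6] controls the first nonconstant term in the large-noise expansion of the information gain. The later terms involve arbitrarily many sensors and alternate in sign.

Our proof borrows the method of interpolating certificates from [6]; see [3, 5] for interpolation of Gaussians at infinitely many nodes. Lemma 4 is a quantitative form of the Cohn–Kumar argument on the circle. Lemma 1 uses the classical representation of least squares as an average of interpolants [2], and the rank-one case of its part (c) is a familiar power sum inequality [11, Chapter 5]. The new step is a certificate for partial sums of eigenvalues.

## 2 Background

### 2.1 Notation

The eigenvalues of a symmetric matrix $\mathbf A$ are $\lambda_1(\mathbf A)\ge\lambda_2(\mathbf A)\ge\cdots$. For a function $f$ on $\mathbb R$, we write
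$$\hat f(\xi)=\int f(x)e^{-\mathrm i\xi x}\,dx,\qquad f^\circ(x)=\sum_{a\in\mathbb Z}f(x+aL).$$
A *design* is a set $X=\{x_1,\dots,x_N\}$ of distinct points on the circle $\mathbb R/L\mathbb Z$. The circular distance between $x_i$ and $x_j$ is $d_{ij}$. The matrix $\mathbf M[f]$ has entries $f^\circ(x_i-x_j)$.

### 2.2 Gaussian Processes and the D-Optimality Criterion

Except in Theorem 2, the kernel is $\kappa(x)=\sigma_f^2\exp(-x^2/(2\ell^2))$. The GP on the circle has covariance $\kappa^\circ$, and each sensor has independent Gaussian noise of variance $\eta^2>0$. With $\mathbf K_X=\mathbf M[\kappa]$, the criterion is
$$\phi_D(X)=\log\det(\mathbf I+\eta^{-2}\mathbf K_X),$$
which is twice the expected information gain. Let $\sigma^2(x\mid Y)$ be the posterior variance of the process at $x$, given readings on $Y$. It is at most the mean squared error of any linear estimator based on those readings, and
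$$\phi_D(Y\cup\{x\})-\phi_D(Y)=\log\big(1+\eta^{-2}\sigma^2(x\mid Y)\big).\tag{1}$$

### 2.3 The Equispaced Design

After rescaling lengths and variances, we may assume $L=k$ and $\sigma_f=1$, and we do so in all proofs. The equispaced design is then $X_{\rm eq}=\{0,\dots,k-1\}$. Set
$$F(\xi)=\hat\kappa(\xi)=\sqrt{2\pi}\,\ell e^{-\ell^2\xi^2/2},\qquad \xi_m=\frac{2\pi m}k,\qquad \mathbf v_m=(e^{\mathrm i\xi_mx_i})_{i=1}^N .$$
For all the functions used below, Poisson summation gives
$$\mathbf M[f]=\frac1k\sum_{m\in\mathbb Z}\hat f(\xi_m)\,\mathbf v_m\mathbf v_m^*.\tag{2}$$
The eigenvalues of $\mathbf K_{X_{\rm eq}}$ are $\mu(\xi_m)$ for $0\le m<k$, where
$$\mu(\theta)=\sum_{a\in\mathbb Z}F(\theta+2\pi a)=\sum_{a\in\mathbb Z}\kappa(a)\cos a\theta .$$
We write $\mu_0=\mu(0)$, $\mu_\pi=\mu(\pi)$ and $\langle\psi(\mu)\rangle=\frac1k\sum_{m=0}^{k-1}\psi(\mu(\xi_m))$. In particular, $\langle\mu\rangle=\kappa^\circ(0)\ge1$.

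By the Jacobi triple product, a periodized Gaussian is a positive multiple of
$$\prod_{j\ge1}\big(1+2q^{2j-1}t+q^{4j-2}\big)\tag{3}$$
for some $0<q<1$, where $t$ is the cosine of the angular variable. Hence $\mu$ is strictly decreasing on $[0,\pi]$, and $\kappa^\circ$ is strictly decreasing on $[0,k/2]$.

For $k\ge3$, we call two sensors *close* if $d_{ij}<1$. A close pair is *crowded* if a third sensor lies on the shorter arc between them.

## 3 Main Results

### 3.1 Exact D-Optimality

**Theorem 1.** *Let $k\ge1$ and $L,\ell,\sigma_f,\eta>0$. Every design $X$ of $k$ sensors on the circle satisfies*
$$\phi_D(X)\le\phi_D(X_{\rm eq}),$$
*with equality if and only if $X$ is a rotation of $X_{\rm eq}$.*

*Proof.* See Section 4.4. ∎

The optimal value is thus $k\langle\log(1+\eta^{-2}\mu)\rangle$, and the optimal design does not depend on any hyperparameter. Letting $\eta\to0$ gives $\det\mathbf K_X\le\det\mathbf K_{X_{\rm eq}}$, which solves the noiseless problem as well.

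### 3.2 Optimality of the Whole Spectrum

The viewpoint of [4] is that a good design preserves the spectrum of the covariance. The next theorem compares entire spectra.

**Theorem 2.** *Let $\kappa(x)=\int_0^\infty e^{-x^2/(2\ell^2)}\,d\nu(\ell)$, where $\nu\ge0$ and $\int(1+\ell)\,d\nu<\infty$. Let $X$ be a design of $k\ge3$ sensors, no three of which lie in an arc of length less than $L/k$. Then*
$$\sum_{i=1}^r\lambda_i(\mathbf K_X)\ge\sum_{i=1}^r\lambda_i(\mathbf K_{X_{\rm eq}}),\qquad 1\le r\le k,$$
*with equality for $r=k$. Consequently, $\operatorname{trace}\psi(\mathbf K_X)\le\operatorname{trace}\psi(\mathbf K_{X_{\rm eq}})$ for every concave function $\psi$.*

*Proof.* See Section 4.3. ∎

This class of kernels contains all Matérn and powered exponential kernels. The spacing hypothesis holds, for example, whenever all gaps are at least half the mean gap. We have not removed it from Theorem 2. Theorem 1 does not require it.

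### 3.3 GKS and Greedy Selection

Let $\mathbf V_k$ contain the leading $k$ eigenvectors of the covariance matrix of the candidates. The conceptual GKS algorithm [4, Algorithm 1] returns the first $k$ pivots of QR with column pivoting applied to $\mathbf V_k^\top$.

**Corollary 1.** *Let the candidates be $n$ equispaced points on the circle, and let $k$ be an odd divisor of $n$. For all $\ell,\sigma_f,\eta$ and any tie-breaking rule, conceptual GKS returns a global maximizer of $\phi_D$. If $n$ is even and $k\ge3$, the greedy algorithm does not.*

*Proof.* The candidate covariance matrix is circulant, and by (3) its eigenvalues decrease strictly with absolute frequency. So $\mathbf V_k$ spans the modes $|m|\le(k-1)/2$. All columns of $\mathbf V_k^\top$ have the same norm, and two columns at distance $d$ have inner product $\sin(\pi d)/(n\sin(\pi d/k))$. They are orthogonal exactly when $d$ is a nonzero integer.

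Suppose the pivots chosen so far lie in $x_1+\mathbb Z$. The columns that keep their full norm after orthogonalization are then exactly the unchosen points of $x_1+\mathbb Z$. By induction the output is equispaced, and Theorem 1 applies.

If $n$ is even, the first two greedy choices are antipodal. An equispaced design with odd $k$ has no antipodal pair. ∎

### 3.4 Sensors on an Interval

**Corollary 2.** *Fix $h,\ell,\sigma_f,\eta>0$, define $\phi_D$ with the nonperiodic kernel $\kappa$, and set*
$$I=\frac1\pi\int_0^\pi\log\Big(1+\eta^{-2}\sum_{a\in\mathbb Z}\kappa(ah)\cos a\theta\Big)\,d\theta .$$
*Any $k$ sensors in an interval of length $kh$ satisfy $\phi_D\le kI+O(\sqrt{\log k})$. Placing $k$ sensors at spacing $h$ gives $\phi_D\ge kI$.*

*Proof.* Take $h=1$ and $g=\lceil2\ell\sqrt{\log k}\rceil$. Embed the interval in a circle of length $k+g$. Periodization changes each matrix entry by $O(k^{-2})$, so it changes $\phi_D$ by $O(1)$. Add $g$ sensors, which cannot decrease $\phi_D$, and apply Theorem 1. The resulting Riemann sum is $(k+g)I+O(1)$.

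The lower bound is Szegő's inequality for Toeplitz determinants: each prediction variance from a finite past is at least the prediction variance from the infinite past. ∎

## 4 Proofs

We bound sums of small eigenvalues of $\mathbf K_X$ by projecting away the trigonometric polynomials of low degree. Section 4.1 gives two positivity properties of this projection. Section 4.2 splits the kernel into pieces to which they apply. The resulting bound is exact for $X_{\rm eq}$, and only crowded pairs can spoil it. Section 4.4 deals with those pairs.

Unless stated otherwise, $k\ge3$ and $X$ has $N\le k$ points. We write $\Phi(x)=\sin^2(\pi x)/(\pi x)^2$, so that $\hat\Phi(\xi)=(1-|\xi|/2\pi)_+$.

### 4.1 Trigonometric Projectors

**Lemma 1.** *Let $r=2s+1$. Let $\mathbf P$ be the orthogonal projector onto $\operatorname{span}\{\mathbf v_m:|m|\le s\}$, and let $\mathbf Q=\mathbf I-\mathbf P$. Then $\mathbf P$ is real, and:*

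*(a) $P_{ij}\ge0$ if one of the arcs between $x_i$ and $x_j$ contains no other sensor;*

*(b) $\sum_{j\ne i}P_{ij}^2\le1/4$ for every $i$;*

*(c) $\operatorname{trace}(\mathbf Q\,\mathbf M[\Phi])\le\operatorname{trace}\mathbf Q$.*

*Proof.* The span is closed under conjugation, so $\mathbf P$ is real. The sum in (b) equals $P_{ii}-P_{ii}^2\le1/4$. If $N\le r$, then $\mathbf P=\mathbf I$ and the other claims are trivial.

Let $N>r$, and let $\mathbf V\in\mathbb R^{N\times r}$ be a basis of the span. By the Cauchy–Binet formula, every real vector $\mathbf b$ satisfies
$$\mathbf b^\top\mathbf Q\mathbf b=\frac{1}{\det(\mathbf V^\top\mathbf V)}\sum_{|J|=r+1}\det\big([\mathbf V\ \ \mathbf b]_J\big)^2,$$
where the subscript selects rows. Each minor is a linear functional of $\mathbf b$ that is supported on $J$ and annihilates $\mathbf V$. Such a functional is unique up to scale. With $x_i\in[0,k)$ and $z_i=e^{2\pi\mathrm ix_i/k}$, it is given by the divided difference weights
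$$\omega_i=\prod_{j\in J\setminus\{i\}}\frac1{\sin(\pi(x_i-x_j)/k)}=\frac{C z_i^{s}}{\prod_{j\in J\setminus\{i\}}(z_i-z_j)},\qquad i\in J,$$
where $C$ does not depend on $i$. Thus $\mathbf Q$ is a nonnegative combination of the matrices $\boldsymbol\omega\boldsymbol\omega^\top$. Since $|J|$ is even, the signs of the $\omega_i$ alternate all the way around the circle. This proves (a).

For (c), it suffices to show that $\boldsymbol\omega^\top\mathbf M[\Phi]\boldsymbol\omega\le\|\boldsymbol\omega\|_2^2$. Put $\tilde\omega_m=\sum_{i\in J}\omega_iz_i^m$. For $m\ge0$ we have $\tilde\omega_m=C\,\mathsf h_{m-s-1}$. Here $\mathsf h_j$ is the complete homogeneous symmetric polynomial in $(z_i)_{i\in J}$, taken to be zero for $j<0$. With $\mathsf p_j=\sum_{i\in J}z_i^j$, Newton's identities read
$$\sum_{0\le m'<m}\mathsf p_{m-m'}\,\tilde\omega_{m'}=(m-s-1)\,\tilde\omega_m .$$
Define $y_i=\sum_{m=0}^{k-1}\tilde\omega_mz_i^{-m}$ for $i\in J$. Using these identities and $\mathsf p_0=2s+2$, we get
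$$\|\mathbf y\|_2^2=\sum_{m=0}^{k-1}2m|\tilde\omega_m|^2,\qquad \boldsymbol\omega^\top\mathbf y=\sum_{m=0}^{k-1}|\tilde\omega_m|^2 .$$
Therefore, by (2) and $\tilde\omega_0=0$,
$$0\le\|\mathbf y-k\boldsymbol\omega\|_2^2=k^2\|\boldsymbol\omega\|_2^2-2\sum_{m=1}^{k-1}(k-m)|\tilde\omega_m|^2=k^2\big(\|\boldsymbol\omega\|_2^2-\boldsymbol\omega^\top\mathbf M[\Phi]\boldsymbol\omega\big).\qquad∎$$

### 4.2 Splitting the Kernel

**Lemma 2.** *For each $\theta\in(0,\pi)$ there is a decomposition $\kappa=f_\theta+\gamma\Phi+g$ with $\gamma\ge0$ and the following properties.*

*(a) The function $f_\theta$ is even and $C^2$, positive on $(-1,1)$, and zero elsewhere.*

*(b) If $\operatorname{dist}(\xi,2\pi\mathbb Z)>\theta$, then $\hat g(\xi)\ge0$. If $\operatorname{dist}(\xi,2\pi\mathbb Z)\le\theta$ and $|\xi|>\theta$, then $\hat g(\xi)\le0$.*

*Proof.* Let $t_1=\theta$, $t_2=2\pi-\theta$, $t_3=2\pi+\theta,\dots$ be the positive solutions of $\cos t=\cos\theta$, and put $s_j=t_j^2$. Note that $t_j<j\pi$.

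**Step 1: Nonnegative building blocks.** For $j\ge2$, define $b_j$ by
$$\hat b_j(\xi)=\prod_{i>j}\Big(1-\frac{\xi^2}{s_i}\Big)=\frac{\cos\xi-\cos\theta}{1-\cos\theta}\prod_{i\le j}\frac{s_i}{s_i-\xi^2}.\tag{4}$$
The function $t^{-1}\sin(t(1-|x|))\mathbf 1_{|x|\le1}$ has transform $2(\cos\xi-\cos t)/(t^2-\xi^2)$. By partial fractions, $b_j$ is therefore supported on $[-1,1]$, and for $0<x\le1$,
$$b_j(1-x)=\frac{s_1\cdots s_j}{2(1-\cos\theta)}\,(-1)^{j-1}U_x[s_1,\dots,s_j],\qquad U_x(s)=\frac{\sin(x\sqrt s)}{\sqrt s}.$$
The brackets denote a divided difference.

We have $U_x(s)=x\prod_{p\ge1}(1-s/y_p)$ with $y_p=(p\pi/x)^2>s_p$. Let $\Pi_i(s)=\prod_{a\le i}(s_a-s)$. For $i\le p$,
$$(y_{p+1}-s)\Pi_i=(y_{p+1}-s_{i+1})\Pi_i+\Pi_{i+1},$$
and both coefficients are positive. By induction, each partial product of $U_x$ is a nonnegative combination of the $\Pi_i$. Its coefficient of $\Pi_{j-1}$ is $(-1)^{j-1}$ times its divided difference at $s_1,\dots,s_j$. Passing to the limit gives $b_j\ge0$. For $j=2$ the formula is
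$$b_2(1-x)=\frac{s_1s_2}{(1-\cos\theta)(s_2-s_1)}\int_0^x\sin(\pi y)\sin((\pi-\theta)y)\,dy>0.\tag{5}$$

**Step 2: Expansion of the Gaussian.** Let $T_j=\sum_{i>j}\mathcal E_i/s_i$, where the $\mathcal E_i$ are independent standard exponential variables. With $\tau=\ell^2/2$, put
$$D_j(s)=F(0)\,\mathbb E\big[e^{-s(\tau-T_j)}\mathbf 1_{T_j\le\tau}\big].$$
This function is positive, decreasing and convex on $[0,\infty)$. Integrating out $\mathcal E_j$ gives
$$(1-s/s_j)D_{j-1}(s)=D_j(s)-D_j(s_j).$$
As $j\to\infty$, $\hat b_j(\xi)D_j(\xi^2)\to F(\xi)$. Multiplying the last identity by $\hat b_j$ and telescoping yields
$$F(\xi)=\hat b_2(\xi)D_2(\xi^2)+\sum_{j\ge3}D_j(s_j)\,\hat b_j(\xi).$$
Define
$$f_\theta=D_2(4\pi^2)\,b_2+\sum_{j\ge3}D_j(s_j)\,b_j .\tag{6}$$
The terms are nonnegative, and the case $\xi=0$ shows that the series converges in $L^1$. Moreover,
$$F(\xi)-\hat f_\theta(\xi)=\hat b_2(\xi)\big(D_2(\xi^2)-D_2(4\pi^2)\big).\tag{7}$$
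Thus $\hat f_\theta=O(\xi^{-4})$, and we may take $f_\theta$ to be $C^2$. This proves (a).

**Step 3: Signs.** By symmetry, let $\xi\ge0$. For $\xi\ge2\pi$ we have $\hat\Phi(\xi)=0$, so (7) shows that $\hat g$ has the sign of $-\hat b_2$. The function $\hat b_2$ is positive on $[0,t_3)$ and changes sign at each $t_j$ with $j\ge3$. This is the required pattern.

For $\xi<2\pi$ we have $\hat g=\hat\Phi\cdot(H-\gamma)$, where
$$H(\xi)=2\pi\cdot(2\pi+\xi)\hat b_2(\xi)\cdot\frac{D_2(\xi^2)-D_2(4\pi^2)}{4\pi^2-\xi^2}.$$
We choose $\gamma=H(t_2)$. The last factor is nonnegative and nonincreasing, by convexity. The factor $(2\pi+\xi)\hat b_2(\xi)$ is log-concave on $[0,2\pi]$.

By (4), $\hat b_2(t_1)/\hat b_2(t_2)=t_2/t_1$. The values of the log-concave factor at $t_1$ and $t_2$ therefore have ratio $(4\pi^2-\theta^2)/(4\pi\theta-\theta^2)>1$. So this factor is at least its value at $t_2$ on $[t_1,t_2]$, and at most that value on $[t_2,2\pi]$. Hence $H\ge\gamma$ on the first interval and $H\le\gamma$ on the second, which proves (b). ∎

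### 4.3 Bounds on Sums of Eigenvalues

Let $r(\theta)$ be the number of integers $m$ with $|\xi_m|\le\theta$. Let $\mathbf P_\theta$ and $\mathbf Q_\theta$ be the corresponding projectors of Lemma 1, and put
$$E_\theta=\sum_{i\ne j}[\mathbf P_\theta]_{ij}\,f_\theta(d_{ij}).$$
Only close pairs contribute to $E_\theta$. By Lemma 1(a), only crowded pairs can contribute negatively.

**Proposition 1.** *For $N\le k$ and $0<\theta<\pi$,*
$$\operatorname{trace}(\mathbf Q_\theta\mathbf K_X)\le N\big\langle\mu\,\mathbf 1_{\mu<\mu(\theta)}\big\rangle-E_\theta.\tag{8}$$
*Further, let $\Lambda\ge\max\{\mu_0,\lambda_1(\mathbf K_X)\}$, and let $\psi\in C^2[0,\Lambda]$ be concave with $\psi(0)=0$. Then*
$$\operatorname{trace}\psi(\mathbf K_X)\le k\langle\psi(\mu)\rangle-(k-N)\beta(\psi)-\int_0^\pi E_\theta\,|\psi''(\mu(\theta))\,\mu'(\theta)|\,d\theta,\tag{9}$$
*where $\beta(\psi)=\langle\mu\psi'(\mu)\rangle+\psi(\mu_\pi)-\mu_\pi\psi'(\mu_\pi)$.*

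*Proof.* Write $r=r(\theta)$. If $N\le r$, then $\mathbf Q_\theta=\mathbf 0$ and $E_\theta=0$, so (8) holds. Otherwise, put $\alpha=f_\theta(0)+\gamma\ge0$. By Lemma 1(c),
$$\operatorname{trace}\big(\mathbf Q_\theta\mathbf M[f_\theta+\gamma\Phi]\big)\le(N-r)\alpha-E_\theta .$$
The function $f_\theta+\gamma\Phi$ vanishes at the nonzero integers, so $\sum_a\hat g(\xi+2\pi a)=\mu(\xi)-\alpha$. Also $\mathbf Q_\theta\mathbf v_m=\mathbf 0$ when $|\xi_m|\le\theta$, and $\|\mathbf Q_\theta\mathbf v_m\|_2^2\le N$ always. By (2) and Lemma 2(b),
$$\operatorname{trace}(\mathbf Q_\theta\mathbf M[g])\le\frac Nk\sum_{\operatorname{dist}(\xi_m,2\pi\mathbb Z)>\theta}\hat g(\xi_m)=N\big\langle\mu\,\mathbf 1_{\mu<\mu(\theta)}\big\rangle-\frac{N(k-r)}k\,\alpha .$$
Since $N-r\le N(k-r)/k$, adding the two bounds proves (8).

For (9), use the representation
$$\psi(\lambda)=\psi'(\Lambda)\lambda+\int_0^\Lambda\min(\lambda,c)\,|\psi''(c)|\,dc$$
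and $\operatorname{trace}\mathbf K_X=N\langle\mu\rangle$. For $c\le\mu_\pi$ we bound $\operatorname{trace}\min(\mathbf K_X,c)$ by $Nc$, and for $c\ge\mu_0$ we bound it by $N\langle\mu\rangle$. For $c=\mu(\theta)$, inequality (8) gives
$$\operatorname{trace}\min(\mathbf K_X,c)\le rc+\operatorname{trace}(\mathbf Q_\theta\mathbf K_X)\le k\langle\min(\mu,c)\rangle-(k-N)\langle\mu\,\mathbf 1_{\mu<c}\rangle-E_\theta .$$
Integrating over $c$ gives (9). ∎

*Proof of Theorem 2.* The two matrices have the same trace. Let $r<k$ be odd and take $\theta=\pi r/k$, so that $r(\theta)=r$. There are no crowded pairs, so $E_\theta\ge0$ for every lengthscale. Neither $\mathbf Q_\theta$ nor the ordering of the numbers $\mu(\xi_m)$ depends on $\ell$. We may therefore drop $E_\theta$ and integrate (8) against $\nu$. By Ky Fan's principle,
$$\sum_{i>r}\lambda_i(\mathbf K_X)\le\operatorname{trace}(\mathbf Q_\theta\mathbf K_X)\le\sum_{i>r}\lambda_i(\mathbf K_{X_{\rm eq}}).$$

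For even $r<k$, the $r$th and $(r+1)$st eigenvalues of $\mathbf K_{X_{\rm eq}}$ coincide. The partial sums for $\mathbf K_X$ are concave in $r$, so the claim follows by averaging the cases $r-1$ and $r+1$. The last assertion is Karamata's inequality. ∎

### 4.4 Proof of Theorem 1

The case $k=1$ is trivial, and $k=2$ follows from the strict monotonicity of $\kappa^\circ$. Let $k\ge3$.

**Step 1: Removing redundant sensors.** Put $\psi_0(\lambda)=\log(1+\lambda/\eta^2)$, and define
$$u_0=\eta^2+\mu_0,\qquad u_\pi=\eta^2+\mu_\pi,\qquad \sigma_*^2=\mu_\pi+\eta^2\Big\langle\frac{\mu-\mu_\pi}{\eta^2+\mu}\Big\rangle>\mu_\pi .$$
Direct substitution and strict concavity give
$$\beta(\psi_0)=\psi_0(\mu_\pi)+\psi_0'(\mu_\pi)(\sigma_*^2-\mu_\pi)>\psi_0(\sigma_*^2).$$
Call a design $X$ *pruned* if $\sigma^2(x\mid X\setminus\{x\})>\sigma_*^2$ for every $x\in X$. We will show that every pruned design with $N\le k$ points satisfies
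$$\phi_D(X)\le\phi_D(X_{\rm eq})-(k-N)\beta(\psi_0),\quad\text{with strict inequality if $X$ has a close pair.}\tag{10}$$

This implies the theorem. Start from any $k$ sensors and delete violating sensors one at a time until the design is pruned. By (1), each deletion lowers $\phi_D$ by less than $\beta(\psi_0)$. If any deletion occurs, (10) shows that the original design is strictly worse than $X_{\rm eq}$. If none occurs, (10) applies directly, and a design of $k$ points with no close pair is equispaced.

**Step 2: Short lengthscales, $\ell\le3/4$.** We show that a pruned design has no crowded pair. Put $q=\kappa(1)\le e^{-8/9}<\sqrt2-1$, and let
$$V=\langle\mu-\mu_\pi\rangle,\qquad U=\langle\mu(\mu-\mu_\pi)\rangle .$$
Jensen's inequality, with weights proportional to $\mu-\mu_\pi$, gives
$$\kappa^\circ(0)-\sigma_*^2=\Big\langle(\mu-\mu_\pi)\frac{\mu}{\eta^2+\mu}\Big\rangle\le\Big(\frac{\eta^2}U+\frac1V\Big)^{-1}.\tag{11}$$
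We have $\mu_\pi\ge1-2q+2q^4-2q^9$. Since $k\ge3$, we also have $1\le\langle\mu\rangle\le1+2.01q^9$ and
$$\langle\mu^2\rangle=\sum_{a,j\in\mathbb Z}q^{a^2+(a+jk)^2}\le\sum_aq^{2a^2}\sum_jq^{j^2k^2/2}\le1+2q^2+1.8q^4 .$$
The first inequality completes the square and uses that a periodized Gaussian is largest at the origin. It follows that
$$V\le2q-q^4,\qquad U\le2q+2q^2 .$$

Suppose $x-d_1$, $x$ and $x+d_2$ are sensors, with $d_1,d_2>0$ and $d=d_1+d_2<1$. Put $z=\kappa(d)\in(q,1)$ and $t=(d_1-d_2)/2$. Then
$$Y:=\kappa(d_1)^2+\kappa(d_2)^2=2\sqrt z\,e^{-t^2/\ell^2}\cosh(td/\ell^2).$$
The logarithm of this expression is concave in $t^2\in[0,d^2/4]$, so $Y\ge\min\{2\sqrt z,\,1+z^2\}$. We have $\sqrt q\,(1+q)<1$, $q<\sqrt2-1$ and $(1+z^2)/(1+z)\ge2\sqrt2-2$. These give
$$Y\ge2q+2q^2\ge U,\qquad Y\ge2q(1+z).$$

The covariance matrix of the two outer readings has largest eigenvalue
$$\eta^2+\kappa^\circ(0)+\kappa^\circ(d)\le\eta^2+1+z+1.05q^4 .$$
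Since $V(1+1.05q^4)\le2q$, these two readings reduce the variance at $x$ by at least
$$\frac{Y}{\eta^2+1+z+1.05q^4}\ge\Big(\frac{\eta^2}U+\frac1V\Big)^{-1}.$$
By (11), $\sigma^2(x\mid X\setminus\{x\})\le\sigma_*^2$, so $X$ is not pruned.

A pruned design therefore has $E_\theta\ge0$ for all $\theta$. For $\theta<2\pi/k$ every entry of $\mathbf P_\theta$ is $1/N$, so $E_\theta>0$ if there is a close pair. Applying (9) to $\psi_0$ proves (10).

**Step 3: Three estimates for $\ell\ge3/4$.** Crowded pairs may now survive pruning. We will set aside part of the concavity of $\psi_0$ to pay for them. Define the nonincreasing function
$$w(d)=1-d+\frac{\sin2\pi d}{2\pi}\quad(0\le d\le1),\qquad w(d)=0\quad(d>1),$$
and let $W=\sum_{i\ne j}w(d_{ij})$. Then $W>0$ exactly when there is a close pair. The following lemmas are proved in Appendix A.

**Lemma 3.** *Let $\ell\ge3/4$ and $A(\theta)=F(2\pi)\big(1.59+\frac{\pi^4}{\theta(2\pi-\theta)}\big)$. Then $f_\theta\le A(\theta)\,w$ on $[0,1]$, and*
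$$\int_0^\pi A(\theta)\,|\mu'(\theta)|\,d\theta\le66.8\,\ell^2F(2\pi).$$

**Lemma 4.** *Let $\ell\ge3/4$. Every design with $N\le k$ points satisfies*
$$\operatorname{trace}\mathbf K_X^2\ge k\langle\mu^2\rangle-(k-N)\big(2\langle\mu^2\rangle-\mu_\pi^2\big)+17.8\,\ell^2e^{\pi^2\ell^2}F(2\pi)\,W .$$

**Lemma 5.** *Let $\ell\ge3/4$. There is $\Lambda\ge\mu_0$ such that $\lambda_1(\mathbf K_X)\le\Lambda$ for every pruned design, and*
$$(\eta^2+\Lambda)^2\le1.6\,\ell^{-1/2}e^{3\pi^2\ell^2/4}\,u_0u_\pi .$$

**Step 4: The cost of crowded pairs.** Fix a sensor $x_i$. Let $w_1\ge w_2\ge\cdots$ be the values $w(d_{ij})$ for the close sensors that follow it counterclockwise. The first of these pairs is not crowded. By Lemma 1(b) and the Cauchy–Schwarz inequality, the remaining pairs satisfy
$$\sum_j\big|[\mathbf P_\theta]_{ij}\big|\,w(d_{ij})\le\frac12\Big(w_1\sum_{a\ge2}w_a\Big)^{1/2}\le\frac14\sum_{a\ge1}w_a .$$
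Summing over $i$ and over both orientations, and using Lemma 3, gives $-E_\theta\le A(\theta)W/4$.

The function $A$ decreases on $(0,\pi)$, while $(\eta^2+\mu)^{-2}$ increases. The mean of the latter with respect to the weight $|\mu'|$ is $1/(u_0u_\pi)$. Chebyshev's integral inequality and Lemma 3 therefore give
$$\frac W4\int_0^\pi\frac{A\,|\mu'|}{(\eta^2+\mu)^2}\,d\theta\le16.7\,\frac{\ell^2F(2\pi)\,W}{u_0u_\pi}.\tag{12}$$

**Step 5: Finishing the proof.** Let $X$ be pruned and put $\delta=1/(2(\eta^2+\Lambda)^2)$. The function $\psi(\lambda)=\psi_0(\lambda)+\delta\lambda^2$ is concave on $[0,\Lambda]$, and there
$$|\psi''(\lambda)|\le(\eta^2+\lambda)^{-2},\qquad \beta(\psi)=\beta(\psi_0)+\delta\big(2\langle\mu^2\rangle-\mu_\pi^2\big).$$
Write $\phi_D(X)=\operatorname{trace}\psi(\mathbf K_X)-\delta\operatorname{trace}\mathbf K_X^2$. Apply (9) and (12) to the first term, and Lemmas 4 and 5 to the second. This yields
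$$\phi_D(X)\le\phi_D(X_{\rm eq})-(k-N)\beta(\psi_0)-\Big(\frac{17.8}{3.2}\,\ell^{1/2}e^{\pi^2\ell^2/4}-16.7\Big)\frac{\ell^2F(2\pi)\,W}{u_0u_\pi}.$$
For $\ell\ge3/4$ we have $\ell^{1/2}e^{\pi^2\ell^2/4}>3.46$, so the expression in parentheses exceeds $2.5$. This proves (10) and the theorem. ∎

## 5 Conclusion

We have identified the exact D-optimal design for a squared exponential Gaussian process on a circle, for every sensor budget and all hyperparameters. The result gives a setting in which GKS is provably optimal and greedy selection is not. It also gives the optimal information gain per sensor on long intervals.

We expect that Theorem 2 holds without its spacing hypothesis, which would extend the optimality in Theorem 1 to all Matérn kernels. By Proposition 1, it would suffice to prove $E_\theta\ge0$ for every design. Lemma 1(a) depends on the cyclic order of the sensors, so higher dimensions will need a different argument.

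## Appendix A. Additional Proofs

Throughout this appendix, $\ell\ge3/4$ and $k\ge3$. The series $\mu(\theta)=\sum_aF(\theta+2\pi a)$ gives
$$1.88\le\mu_0\le2.51\,\ell,\qquad 5.01\,\ell e^{-\pi^2\ell^2/2}\le\mu_\pi\le5.02\,\ell e^{-\pi^2\ell^2/2}\le0.235 .\tag{13}$$

### A.1 Proof of Lemma 3

Fix $0<x\le1$ and put
$$S(z)=\frac{\sin z}z,\qquad B(t)=x\big(S(\theta x)-S(tx)\big),\qquad G(t)=tF(t)B(t).$$
We abbreviate $w=w(1-x)=x(1-S(2\pi x))$. We have $S(z)\le1-z^2/\pi^2$ on $[0,\pi]$ and $S\le0$ on $[\pi,2\pi]$. Hence $w\ge x^3$.

**Step 1: A series for $f_\theta$.** Let $f$ be $f_\theta$ or $b_2$. Poisson summation gives
$$\sum_a\hat f(\theta+2\pi a)e^{\mathrm i(\theta+2\pi a)x}=f(x)+f(1-x)e^{\mathrm i\theta}.$$
Taking imaginary parts, $f(1-x)\sin\theta=\sum_{j\ge1}(-1)^{j-1}\hat f(t_j)\sin t_jx$. The derivative at $x=0$ vanishes, so $\sum_j(-1)^jt_j\hat f(t_j)=0$. Eliminating the first term gives
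$$f(1-x)\sin\theta=\sum_{j\ge2}(-1)^jt_j\hat f(t_j)B(t_j).$$
For $j\ge3$ we have $\hat b_2(t_j)=0$ and, by (7), $\hat f_\theta(t_j)=F(t_j)$. Therefore
$$f_\theta(1-x)=\frac{\hat f_\theta(t_2)}{\hat b_2(t_2)}\,b_2(1-x)+\frac1{\sin\theta}\sum_{a\ge1}\int_{2\pi a+\theta}^{2\pi(a+1)-\theta}G'(t)\,dt.\tag{14}$$

**Step 2: The first term.** By (4) and (6), $\hat f_\theta/\hat b_2$ increases on $[0,t_3)$. Since $\hat f_\theta(2\pi)=F(2\pi)$,
$$\frac{\hat f_\theta(t_2)}{\hat b_2(t_2)}\le\frac{F(2\pi)}{\hat b_2(2\pi)}=F(2\pi)\Big(1+\frac{8\pi^2}{\theta(2\pi-\theta)}\Big).$$
Compare (5) with $w=2\int_0^x\sin^2(\pi y)\,dy$. The ratio $\sin((\pi-\theta)y)/\sin(\pi y)$ increases on $(0,1)$, so $b_2(1-x)\le b_2(0)\,w$. With $y=(\pi-\theta)/2$, formula (5) and the product formulas for sine and cosine give
$$b_2(0)=\frac{(\pi^2-4y^2)\tan y}{8y}=\frac{\pi^2}8\prod_{a\ge1}\frac{1-y^2/(a\pi)^2}{1-y^2/((a+\frac12)\pi)^2}\le\frac{\pi^2}8 .$$

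**Step 3: The second term.** With $z=tx$,
$$G'=F\cdot\big((1-\ell^2t^2)B+tB'\big),\qquad tB'=x\big(S(z)-\cos z\big)\le2x\big(1-S(z)\big).$$
The inequality holds because $z-3\sin z/(2+\cos z)$ vanishes at $0$ and has derivative $(1-\cos z)^2/(2+\cos z)^2$.

Suppose $\theta\le\pi/2$. On the ranges of integration, $\theta x\le\min\{z/5,\pi/2\}$, so $1-S(\theta x)\le\min\{z^2/150,\,0.37\}$. Also $1-S(z)\ge\min\{z^2/\pi^2,\,0.84\}$. Hence $B\ge x(1-S(z))/2\ge0$ and $tB'\le4B$. Since $\ell^2t^2>22$, we get $G'\le0$.

Suppose $\theta\ge\pi/2$. We have $B\ge-w$, because $S(\theta x)\ge S(2\pi x)$. Also $tB'\le t^2x^3/3\le t^2w/3$. Thus $G'\le(\ell^2+\frac13)t^2F(t)\,w$, and the right side decreases in $t$. Each range of integration has length $2(\pi-\theta)\le\pi\sin\theta$. So the second term in (14) is at most
$$\pi\big(\ell^2+\tfrac13\big)\,w\sum_{a\ge1}\big(2\pi a+\tfrac\pi2\big)^2F\big(2\pi a+\tfrac\pi2\big)\le0.35\,F(2\pi)\,w .$$
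Indeed, the ratio of the left side to $F(2\pi)w$ decreases in $\ell$ and is less than $0.34$ at $\ell=3/4$. Since $\pi^2/8+0.35<1.59$, we conclude that $f_\theta\le A(\theta)w$.

**Step 4: The integral.** We have $|\mu'(\theta)|=\ell^2\sum_j(-1)^{j-1}t_jF(t_j)\le\ell^2\theta F(\theta)$, since $tF(t)$ decreases for $t\ge\pi$. Moreover,
$$\int_0^\pi\frac{F(\theta)\,d\theta}{2\pi-\theta}\le\int_0^\infty F(\theta)\Big(\frac1{2\pi}+\frac\theta{4\pi^2}+\frac{\theta^2}{4\pi^3}\Big)d\theta=\frac12+\frac{\sqrt{2\pi}}{4\pi^2\ell}+\frac1{4\pi^2\ell^2}\le0.63 .$$
Hence $\int_0^\pi A|\mu'|\le F(2\pi)(1.59\,\mu_0+0.63\,\pi^4\ell^2)\le66.8\,\ell^2F(2\pi)$. ∎

### A.2 Proof of Lemma 4

**Step 1: The Cohn–Kumar interpolant.** Regard $Z(d)=\kappa^\circ(d)^2$ as a function of $t=\cos(2\pi d/k)$. By (3), all its derivatives are nonnegative on $[-1,1]$. List the numbers $\cos(2\pi j/k)$, $1\le j<k$, with multiplicity as $c_1\le\dots\le c_{k-1}$. Let $\mathcal H$ be the Hermite interpolant of $Z$ at these nodes, of degree at most $k-2$. Since $\prod_i(t-c_i)\ge0$ on $[-1,1]$, the remainder formula gives $Z\ge\mathcal H$.

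In Newton's form, $\mathcal H$ is a nonnegative combination of the products $\prod_{i\le j}(t-c_i)$. With $z=e^{2\pi\mathrm id/k}$, each product is $(2z)^{-j}$ times two monic polynomials in $z$. The roots of each polynomial are $p<k$ consecutive $k$th roots of unity, placed symmetrically about $-1$. By Gauss's binomial theorem, its coefficients are
$$\prod_{i=1}^a\frac{\sin(\pi(p-i+1)/k)}{\sin(\pi i/k)}>0,\qquad 0\le a\le p.$$
So $\mathcal H$, as a function of $d$, has nonnegative Fourier coefficients.

Let $\bar{\mathcal H}$ be its mean, and let $R$ be the value of $Z-\mathcal H$ at $d=0$. Summing over $d=0,\dots,k-1$ gives $\langle\mu^2\rangle=k\bar{\mathcal H}+R$. Also $\sum_{i,j}\mathcal H(d_{ij})\ge N^2\bar{\mathcal H}\ge(2N-k)k\bar{\mathcal H}$. Therefore
$$\operatorname{trace}\mathbf K_X^2\ge k\langle\mu^2\rangle-(k-N)\big(2\langle\mu^2\rangle-R\big)+\sum_{i\ne j}(Z-\mathcal H)(d_{ij}).\tag{15}$$

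**Step 2: The remainder.** Write $Z=\frac1k\sum_mZ_mz^m$, and put $\Psi=\frac1k\sum_mz^m\sum_{a\ge1}aZ_{|m|+ak}$. We claim that
$$Z-\mathcal H=R\,\Phi^\circ-4\sin^2(\pi d)\,\Psi,\qquad R=k\sum_{a\ge1}a\,(Z_{ak-1}-Z_{ak+1}).\tag{16}$$
To see this, use $4\sin^2\pi d=2-z^k-z^{-k}$ and compare coefficients. With $R$ given by the stated sum, $Z+4\sin^2(\pi d)\Psi-R\Phi^\circ$ is an even trigonometric polynomial of degree at most $k-2$. It has the same values and derivatives as $Z$ at $d=1,\dots,k-1$, so it equals $\mathcal H$. Setting $d=0$ identifies $R$.

**Step 3: The coefficients.** Put $\rho=\pi^2\ell^2/k^2$ and $\varepsilon=2\rho k$. Convolving the Fourier coefficients of $\kappa^\circ$ gives $Z_m=\sqrt\pi\,\ell\,e^{-\rho m^2}C_m$, where
$$C_m=\frac{2\sqrt\pi\,\ell}k\sum_je^{-4\rho(j-m/2)^2}=\sum_a(-1)^{am}e^{-a^2k^2/(4\ell^2)} .$$
This depends only on the parity of $m$. The second expression gives $C_0\ge\max\{1,C_1\}$. The first gives $C_1\ge e^{-\rho}C_0$, on pairing $j$ with $-j$. Hence $Z_{m+1}\le e^{-2\rho m}Z_m$ for $m\ge0$, and in particular $Z_{k+j}\le e^{-\varepsilon j}Z_k$. Since $\varepsilon k>11$,
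$$|\Psi|\le1.001\,\frac{Z_k}k\coth\frac\varepsilon2 .$$

Keeping only the first term of $R$ in (16), we get
$$R\ge2k\sqrt\pi\,\ell\,e^{-\pi^2\ell^2}e^{-\rho}C_{k-1}\sinh\varepsilon\ge2k\chi\sinh\varepsilon\cdot\max\big\{Z_k,\ \sqrt\pi\,\ell e^{-\pi^2\ell^2}\big\},$$
where $\chi=e^{-\rho}$ for odd $k$ and $\chi=e^{-2\rho}$ for even $k$. In both cases $\chi\ge\exp(-\min\{\varepsilon^2/11,\ \varepsilon/4\})$. It follows that
$$\chi\sinh\varepsilon\ge\varepsilon,\qquad \chi\sinh^2(\varepsilon/2)\ge0.91\,(\varepsilon/2)^2 .$$
To check these, replace $\chi$ by its lower bound and take the logarithm of the ratio of the two sides. The result is concave in $\varepsilon^2$ for $\varepsilon\le11/4$, by the product formula for $\sinh$, and increasing afterwards. So it suffices to check $\varepsilon\to0$ and $\varepsilon=11/4$.

Using $k\varepsilon=2\pi^2\ell^2$, we conclude that
$$R\ge4\pi^{5/2}\ell^3e^{-\pi^2\ell^2}=2\sqrt2\,\pi^2\ell^2e^{\pi^2\ell^2}F(2\pi),\qquad 4|\Psi|\le\frac{1.1\,R}{\pi^4\ell^4}.\tag{17}$$
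In particular $R\ge\mu_\pi^2$, by (13). Since $\Phi^\circ\ge\Phi$, (16) gives $(Z-\mathcal H)(d)\ge R\,\Phi(d)(1-0.353\,d^2)$.

**Step 4: Comparison with $w$.** We claim that $\Phi(d)(1-0.353\,d^2)\ge0.64\,w(d)$ on $[0,1]$.

The function $\frac{\pi^2}8\Phi-w$ vanishes at $d=1/2$ and at $d=1$. Its derivative has the sign of
$$\frac{\pi d\cot\pi d-1+8d^3}{d^2}=8d-2\sum_{j\ge1}\zeta(2j)\,d^{2j-2}.$$
This expression is concave, and it vanishes at $1/2$ with positive slope. So $\frac{\pi^2}8\Phi-w$ decreases on $(0,1/2)$, and rises and then falls on $(1/2,1)$. It is therefore nonnegative, which proves the claim for $d\le3/4$.

For $x=1-d\le1/4$, use $w\le\frac{2\pi^2}3x^3$, $\sin\pi x\ge2\sqrt2\,x$ and $d^{-2}\ge1+2x+3x^2$. These give
$$\frac{\Phi(d)(1-0.353\,d^2)}{w(d)}\ge\frac{12}{\pi^4}\Big(\frac{0.647}x+2+3x\Big)>0.65 .$$

Thus $Z-\mathcal H\ge0.64\,Rw$ at all distances. Substitute this into (15), and use $R\ge\mu_\pi^2$, (17) and $0.64\cdot2\sqrt2\,\pi^2>17.8$. ∎

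### A.3 Proof of Lemma 5

**Step 1: The second derivative of the process.** Its variance $M_4=(\kappa^\circ)^{(4)}(0)$ is at most $3.71\,\ell^{-4}$. To see this, put $t=k/\ell$ and $y=2\pi/t$. Then
$$\ell^4M_4=3+2\sum_{a\ge1}\big((at)^4-6(at)^2+3\big)e^{-(at)^2/2}=\sqrt{2/\pi}\,\sum_{m\ge1}m^4y^5e^{-m^2y^2/2}.$$
For $t\ge2.5$, use the first series. Its first summand is at most $0.349$, and the others total less than $0.002$. For $t\le2.5$, the second expression decreases in $y$ and is less than $3.41$.

**Step 2: A density bound.** By (13) and $\langle\mu\rangle\ge1$,
$$\sigma_*^2\ge\mu_\pi+\frac{\eta^2(1-\mu_\pi)}{u_0}\ge\frac{\mu_\pi}2+0.88\,\frac{u_\pi}{u_0}.$$
Define
$$\Delta=\ell\Big(\frac{32\,\mu_\pi}{3.71}\Big)^{1/4},\qquad p=\Big\lceil\frac{\eta^2u_0}{0.88\,u_\pi}\Big\rceil .$$
By (13), $\Delta<1$ and $\Delta\le1.2\,\ell$.

Suppose an arc of length $\Delta$ contains $2p+1$ sensors, and let $x$ be the middle one. Pair the $p$ sensors on its left with the $p$ sensors on its right. Interpolate each pair of readings linearly at $x$, and average the results.

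By the Peano kernel formula, each noiseless interpolation has root mean square error at most $\Delta^2\sqrt{M_4}/8$. The averaged noise has variance at most $\eta^2/p$. Thus
$$\sigma^2(x\mid X\setminus\{x\})\le\frac{M_4\Delta^4}{64}+\frac{\eta^2}p\le\sigma_*^2 .$$
So a pruned design has at most $2p$ sensors in any arc of length $\Delta$.

**Step 3: Row sums.** The periodic extension of a pruned design splits into $2p$ sequences, each with gaps at least $\Delta$. Moving the points of one sequence toward $x_i$ until they form a progression of step $\Delta$ can only increase their contribution to row $i$ of $\mathbf K_X$. By (3), that contribution is at most $\sum_a\kappa(a\Delta)$. Poisson summation now gives
$$\lambda_1(\mathbf K_X)\le2p\cdot1.001\,\frac{\sqrt{2\pi}\,\ell}\Delta\le\Lambda:=2.93\,\mu_\pi^{-1/4}\Big(1+\frac{\eta^2u_0}{0.88\,u_\pi}\Big).$$
Since $\Delta<1$, we also have $\Lambda\ge\mu_0$.

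**Step 4: The size of $\Lambda$.** Since $2.93\,\mu_\pi^{-1/4}\ge4.2$ and $u_0\ge u_\pi$,
$$\eta^2+\Lambda\le2.93\,\mu_\pi^{-1/4}\big(1+1.375\,\eta^2u_0/u_\pi\big).$$
Put $y=\mu_\pi/u_\pi\in(0,1)$. From $\mu_0\ge1.88\ge8\mu_\pi$ we obtain
$$\frac{1+1.375\,\eta^2u_0/u_\pi}{\sqrt{u_0u_\pi}}\le\sqrt{\frac{\mu_0}{\mu_\pi}}\,\Big(0.532\sqrt y+1.375\,(1-y)\sqrt{\tfrac{1+7y}8}\Big).$$
Use the tangent bounds $\sqrt y\le0.3163+0.7906\,y$ and $\sqrt{(1+7y)/8}\le0.4393+0.625\,y$. The last factor is then at most $0.773+0.676\,y-0.859\,y^2<0.91$. Hence, by (13),
$$(\eta^2+\Lambda)^2\le7.11\,\mu_0\,\mu_\pi^{-3/2}\,u_0u_\pi\le1.6\,\ell^{-1/2}e^{3\pi^2\ell^2/4}\,u_0u_\pi .\qquad∎$$
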